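# Optimal Token-wise Rates for Non-convex Embedding Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In embedding learning, a training example involves only a few tokens, and token frequencies differ by orders of magnitude. Li et al. (2021) proved that after $T$ samples, frequency-aware SGD brings the squared gradient of a token of frequency $p_k$ down to order $(p_k/T)^{1/2}$. They left open whether this is optimal. Under their assumptions, we give an algorithm that attains $\tilde O((p_k/T)^{2/3}+1/T)$ with two gradient evaluations per sample, and $\tilde O(p_k/\sqrt T+1/T)$ with one. The guarantees hold for all tokens at once with high probability. They require no knowledge of the frequencies and do not depend on the embedding dimension or the vocabulary size. For problems with general labels and a common noise level, we show that the first rate is minimax optimal among streaming algorithms, up to a logarithm, for every token, token distribution and horizon. For unequal noise levels, we determine the sample complexity of meeting a separate small tolerance for each token. It contains an unavoidable term that couples co-occurring tokens.

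## 1 Introduction

Recommendation systems and language models store one vector for each user, item or word. A training example gives information about only a few of these vectors, so a rare token receives far less information than a common one. A useful convergence guarantee should therefore say how well each token is learned.

Li et al. (2021) gave such a guarantee for non-convex losses. Their frequency-aware SGD (FA-SGD) uses a learning rate proportional to $p_k^{-1/2}$, up to a cap, for a token $k$ of frequency $p_k$. Their main theorem states that after $T$ samples,

$$
\mathbb E\|\nabla_k f\|^2=O\left(\frac{L\Delta}{T}+\sqrt{p_k}\,\bar\sigma\sqrt{\frac{L\Delta}{T}}\right),\qquad \bar\sigma^2=\sum_l p_l\sigma_l^2 . \tag{1}
$$

Here $L$ is the smoothness of the loss, $\Delta$ is the initial optimality gap, and $\sigma_l^2$ is the gradient variance of token $l$ given that it is sampled.

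The bound (1) charges token $k$ for the noise of the whole vocabulary. This is because FA-SGD keeps moving tokens whose gradients are mostly noise. Each such move can raise the objective, and the decrease of the objective is what pays for the progress of every token. We therefore ask:

> **Questions.** *Can every token converge as fast as if it were the only one being trained? What is the best possible token-wise rate?*

**Our contributions.** We answer both questions up to a logarithmic factor.

- We introduce Selective Frequency-aware SGD (SF-SGD). It tracks the gradient of each token and moves a token only when its estimate exceeds a token-dependent tolerance. Its bound is never worse than (1) by more than a factor $O(\log T)$. With a common noise level $\sigma$, the leading terms are:

| Method | Gradients per sample | Bound on $\Vert\nabla_k f\Vert^2$ |
|---|---|---|
| FA-SGD (Li et al., 2021) | 1 | $\sqrt{p_k}\,\sigma\sqrt{L\Delta/T}$ |
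| SF-SGD | 1 | $p_k\sigma\sqrt{L\Delta/T}$ |
| SF-SGD | 2 | $(p_k\sigma L\Delta/T)^{2/3}$ |
| Lower bound | any fixed number | $(p_k\sigma L\Delta/T)^{2/3}$ |

- The lower bound applies to all randomized streaming algorithms, even those that care about one token only. Thus, with a common noise level, one run is optimal for all tokens. This settles the minimax question raised by Li et al. (2021) for the class of problems with general labels.
- With unequal noise levels, the first question has a negative answer. We identify the sample complexity of a profile of small tolerances, and it depends on how often pairs of tokens appear together.

### 1.1 Related Literature

**Token imbalance and adaptive algorithms.** Kunstner et al. (2024) attribute the advantage of Adam on language models to class imbalance. Everett and Paquette (2026) study momentum under sparse updates in least squares and logistic models. Jiang et al. (2024) and Tao et al. (2026) separate AdaGrad and SignSGD from SGD in the $\ell_1$ norm of the gradient. As far as we know, (1) has remained the best token-wise bound for the general non-convex embedding problem.

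**Variance reduction and coordinate-wise stationarity.** SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019) find a point with Euclidean gradient norm $\epsilon$ from about $\epsilon^{-3}$ samples. Liu et al. (2023) add clipping to obtain high-probability bounds. For the $\ell_\infty$ norm, Xie et al. (2024) obtain $\epsilon^{-10/3}$ samples with logarithmic dimension dependence. Chen and Liu (2026, Theorem 3.2) obtain $\tilde O(\epsilon^{-4})$ by stepping along any coordinate with a large minibatch derivative. We use that selection rule, the recursive estimator and normalized steps of SPIDER and STORM, and the centered clipping of Karimireddy et al. (2021). The exponent $2/3$ in $T$ is the familiar gain from variance reduction. What is new is the sharp dependence on the frequencies, attained for all tokens together.

**Lower bounds.** Our hard instance is a chain in the style of Carmon et al. (2020). As in Arjevani et al. (2023), the noise is confined to the front of the chain. Hiding each link in a weakly biased sign vector, which keeps every sample function smooth, is due to Peng et al. (2026), who treat finite sums. We combine these ideas and split the chain between two tokens at different length scales. This produces the coupling term.

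**Notations.** $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We write $\mathrm{clip}(x,r)=x\min\{1,r/\|x\|\}$, with $\mathrm{clip}(0,r)=0$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithms.

## 2 Problem Setup

The token set $X$ is the disjoint union of a finite set of users $U$ and a finite set of items $V$. A sample $\xi=(i,j,y)$ consists of a pair $(i,j)\sim\mathcal D$ on $U\times V$ and a label $y$. Samples are independent and identically distributed. The goal is to minimize

$$
f(\Theta)=\mathbb E\,\ell(\theta_i,\theta_j;y)
$$

over tables $\Theta$ with rows $\theta_k\in\mathbb R^d$, starting from $\Theta^0$ with $f(\Theta^0)-\inf f\le\Delta$.

Write $k\in\xi$ if $k\in\{i,j\}$, and let

$$
p_k=\mathbb P(k\in\xi)>0,\qquad p_{kl}=\mathbb P(k\in\xi,\ l\in\xi).
$$

Thus $p_{kk}=p_k$ and $\sum_kp_k=2$. Let $g_k(\Theta;\xi)$ be the gradient of the sample loss in $\theta_k$. It vanishes unless $k\in\xi$, and its expectation is $\nabla_kf(\Theta)$.

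**Assumption 1 (Conditional variance).** For all $k$ and $\Theta$,
$$
\mathbb E\big[\|g_k(\Theta;\xi)-\nabla_kf(\Theta)/p_k\|^2\,\big|\,k\in\xi\big]\le\sigma_k^2 .
$$

**Assumption 2 (Smooth loss).** For each $y$, the loss $\ell(u,v;y)$ is twice differentiable. The blocks $\nabla^2_{uu}\ell$, $\nabla^2_{uv}\ell$ and $\nabla^2_{vv}\ell$ have norm at most $L$.

**Remark 1.** Li et al. (2021) treat the special case in which $\ell$ is symmetric and $y=y_{ij}\in\{\pm1\}$. Our upper bounds therefore hold in their setting with no further assumptions.

In Algorithm 1, the switch $\omega$ turns variance reduction on or off. The algorithm uses at most $2T$ samples and evaluates at most $1+\omega$ gradients on each.

---

**Algorithm 1: Selective Frequency-aware SGD**

**Input:** $T\ge2$, $\delta\in(0,1)$, $\omega\in\{0,1\}$, $\Delta$, the $\sigma_k$, and tolerances $\varepsilon_k>0$. Set $\iota=\log(8T^2/\delta)$ and $\tau=1/(120\iota)$.

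**Initialize:** Draw $T$ samples and let $c_k$ count those containing $k$. Put $\hat p_k=c_k/T$ and $A=\{k:c_k\ge100\iota\}$.

For each $k\in A$, deal its $c_k$ gradients at $\Theta^0$ in turn into $\lceil8\iota\rceil$ groups and average each group. Select the average that is the center of the smallest ball containing more than half of the averages. Let $v_k$ be $\hat p_k$ times this vector, and set

$$
\eta_k=\frac{16\Delta}{T\varepsilon_k},\qquad \beta_k=\frac{\tau}{4(1+64\hat p_k^2\sigma_k^2/\varepsilon_k^2)} .
$$

**For** $t=0,\dots,T-1$:

1. Pick any $l\in A$ with $\|v_l\|>3\varepsilon_l/8$. If there is none, stop.
2. Obtain $\Theta^{t+1}$ from $\Theta^t$ by subtracting $\eta_lv_l/\|v_l\|$ from row $l$.
3. Draw a fresh sample $\xi$. For each $k\in\xi\cap A$, update
$$
v_k\leftarrow v_k+\omega\big[g_k(\Theta^{t+1};\xi)-g_k(\Theta^t;\xi)\big]+\mathrm{clip}\Big(\beta_k\big[\hat p_kg_k(\Theta^t;\xi)-v_k\big],\ \frac{\tau\varepsilon_k}{16}\Big).
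$$

**Output:** the last table, $\hat\Theta$.

---

An iteration changes one row and at most two estimates, so it costs $O(d)$ operations beyond the gradient evaluations. The loop stores one extra vector per token, as AdaGrad does, and initialization stores $O(\iota)$ vectors per token. FA-SGD stores only one scalar per token.

## 3 Theoretical Results

We state the guarantees of SF-SGD, compare them with (1), and then give the lower bounds. Proofs are in Appendix A.

### 3.1 Convergence of SF-SGD

Let $n=T/\iota$ and $S_k=\min\{p_k\max_l\sigma_l,\ \sqrt{p_k}\,\bar\sigma\}$. Define

$$
R_k=\frac{L\Delta+p_k\sigma_k^2}{n}+
\begin{cases}
(S_kL\Delta/n)^{2/3},&\omega=1,\\[2pt]
S_k\sqrt{L\Delta/n},&\omega=0 .
\end{cases}
$$

For $k\in A$, let $\hat S_k$ and $\hat R_k$ be the same expressions with every $p_l$ replaced by $2\hat p_l$ and with $l$ ranging over $A$. They can be computed from the counters. Throughout, $C_0$ is a sufficiently large absolute constant.

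**Theorem 1 (Token-wise rates).** *Under Assumptions 1 and 2, run SF-SGD with $\varepsilon_k^2=5C_0\hat R_k$. With probability at least $1-\delta$,*

$$
\|\nabla_kf(\hat\Theta)\|^2=O\big(\min\{p_kL\Delta,\ R_k\}\big)\qquad\text{for all }k\in X\text{ simultaneously.}
$$

*If $\delta=T^{-2}$, the same bound holds for $\mathbb E\|\nabla_kf(\hat\Theta)\|^2$.*

The same analysis handles arbitrary tolerances. Define

$$
\nu_{kl}=\frac{\sigma_k\sqrt{p_kp_{kl}}}{\varepsilon_k},\qquad
\mathcal K_\omega(\varepsilon)=\max_k\frac{p_k\sigma_k^2}{\varepsilon_k^2}+\max_{k,l}\frac{L\Delta}{\varepsilon_k\varepsilon_l}(1+\nu_{kl})^{2-\omega}. \tag{2}
$$

The second maximum includes $k=l$.

**Theorem 2 (Prescribed tolerances).** *Under Assumptions 1 and 2, fix $\varepsilon\in(0,\infty)^X$ and suppose $T\ge C_0\,\iota\,\mathcal K_\omega(\varepsilon)$. With probability at least $1-\delta$, SF-SGD satisfies $\|\nabla_kf(\hat\Theta)\|\le\varepsilon_k$ for all $k\in X$.*

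Note that (2) contains only maxima over tokens, and no sums.

### 3.2 When does SF-SGD outperform FA-SGD?

**Corollary 1 (Arbitrary distribution).** *Let $\delta=T^{-2}$. For either value of $\omega$, and for all frequencies and noise levels, the bound of Theorem 1 is at most $O(\log T)$ times the bound (1).*

When all $\sigma_k$ equal $\sigma$, we have $S_k=p_k\sigma$ and $\bar\sigma=\sqrt2\sigma$, which gives the rates in the table of Section 1. With one gradient per sample, the oracle of FA-SGD, the leading term already shrinks by a factor $\sqrt{p_k}$. This gain is present even for uniform frequencies, where FA-SGD is no better than SGD.

The standard SPIDER bound does not give this dependence on $p_k$. For $N$ equally frequent tokens, the mean-squared smoothness constant is of order $L/\sqrt N$. SPIDER then bounds $\|\nabla f\|^2$ by $N^{-1/3}(\sigma L\Delta/T)^{2/3}$ to leading order. As a bound on a single token, this is weaker than Theorem 1 by a factor $N^{1/3}$.

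For a rare token, a natural measure of accuracy is $\|\nabla_kf\|/p_k$, the gradient of the loss on that token's own samples.

**Corollary 2 (Polynomial tail).** *Treat $L$, $\Delta$ and a common noise level $\sigma$ as constants. Suppose the $r$-th most frequent token has frequency of order $r^{-\alpha}$, and let $\epsilon\le1$. SF-SGD ensures $\|\nabla_kf\|/p_k\le\epsilon$ for the top $r$ tokens using $\tilde O(r^{2\alpha}\epsilon^{-3})$ samples if $\omega=1$, and $\tilde O(r^{2\alpha}\epsilon^{-4})$ samples if $\omega=0$. The bound (1) requires order $r^{3\alpha}\epsilon^{-4}$ samples to certify the $r$-th token.*

### 3.3 Minimax Optimality

Fix $\mathcal D$, the $\sigma_k$, $L$ and $\Delta$. An *instance* is a choice of dimension, label space, conditional label distribution and loss that satisfies the conditions of Section 2 with $\Theta^0=0$.

In each round, a *streaming algorithm* sees the pair $(i,j)$ of a fresh sample and chooses up to $K$ tables. It then receives the value and gradient of the sample loss at those tables. Here $K$ is any fixed integer. The algorithm may be randomized and may know all the fixed parameters. This model includes SGD, FA-SGD, Adam and SF-SGD. An algorithm *ensures* a condition if its output satisfies it with probability at least $3/4$ on every instance.

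**Theorem 3 (Lower bounds).** *There is an absolute constant $c_0>0$ such that the following hold for streaming algorithms with $T$ rounds.*

1. *If $\varepsilon_k^2\le c_0p_kL\Delta$, then ensuring $\|\nabla_kf\|\le\varepsilon_k$ for the single token $k$ requires*
$$
T\ge c_0\left(\frac{L\Delta+p_k\sigma_k^2}{\varepsilon_k^2}+\frac{p_k\sigma_kL\Delta}{\varepsilon_k^3}\right).
$$
2. *Suppose all $\sigma_k>0$. There is $\kappa>0$, depending only on $\mathcal D$, the $\sigma_k$, $L$ and $\Delta$, with the following property. If $\max_k\varepsilon_k^2\le\kappa\min_k\varepsilon_k$, then ensuring $\|\nabla_kf\|\le\varepsilon_k$ for all $k$ requires $T\ge c_0\mathcal K_1(\varepsilon)$.*

Part 2 matches Theorem 2 up to the factor $\iota$. Its condition holds for any fixed tolerance profile once that profile is scaled down enough. Part 1 gives the exact rate for a common noise level.

**Corollary 3 (Minimax rate).** *Suppose $\sigma_k=\sigma$ for all $k$. For every $\mathcal D$, every token $k$ and every $T\ge4$, the minimax value of $\mathbb E\|\nabla_kf\|^2$ after $T$ rounds equals*

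$$
\min\left\{p_kL\Delta,\ \ \frac{L\Delta+p_k\sigma^2}{T}+\Big(\frac{p_k\sigma L\Delta}{T}\Big)^{2/3}\right\}
$$

*up to a factor $O(\log T)$. A single run of SF-SGD attains it for all $k$.*

**Remark 2 (Unequal noise).** Take $\varepsilon_k=(p_k\sigma_kL\Delta/n)^{1/3}$ with $n$ large. Any one of these tolerances can be met with $\tilde O(n)$ samples, by Theorem 2 with the other tolerances taken very large. By Theorem 3, meeting all of them requires

$$
\Omega\left(n\max_{k,l}\sqrt{\frac{p_{kl}}{p_k}}\Big(\frac{p_k\sigma_k}{p_l\sigma_l}\Big)^{1/3}\right)
$$

samples, which can exceed $n$ by an arbitrary factor. A token with little noise and a tight tolerance may have to travel far. As it does, it keeps changing the gradient of a noisy neighbor, which must then be estimated again.

**Remark 3 (Scope).** The hard instances use a large dimension, vector-valued random labels and a loss that is not symmetric. We do not claim Theorem 3 for the subclass with fixed binary labels, or for algorithms that revisit stored samples.

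## 4 Conclusion

Moving only those tokens whose gradients can be distinguished from noise improves the token-wise rate of FA-SGD by a factor $\sqrt{p_k}$. Adding variance reduction gives the minimax rate for a common noise level, and the coupling term in (2) describes the cost of unequal noise. We have not tested the method experimentally. It remains open whether the logarithm is necessary, and whether these rates can be reached with one scalar of optimizer state per token or without knowing the $\sigma_k$.

## A Analysis

### A.1 Upper bounds

Suppose $\Theta'$ is obtained from $\Theta$ by adding a vector $x$ to row $l$. Assumption 2 gives

$$
\|g_k(\Theta';\xi)-g_k(\Theta;\xi)\|\le L\|x\|\,\mathbf 1\{k,l\in\xi\}. \tag{3}
$$

Taking expectations with $k=l$ shows that $f$ is $Lp_l$-smooth in row $l$, so

$$
f(\Theta')\le f(\Theta)+\langle\nabla_lf(\Theta),x\rangle+\tfrac12Lp_l\|x\|^2. \tag{4}
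$$

Minimizing over $x$ yields

$$
\|\nabla_lf(\Theta)\|^2\le2p_lL\Delta\qquad\text{whenever }f(\Theta)\le f(\Theta^0). \tag{5}
$$

We begin with the initialization, which is a median-of-means estimate (Hsu and Sabato, 2016). Put $F_k(\Theta)=(\hat p_k/p_k)\nabla_kf(\Theta)$.

**Lemma 1.** *There is an event $E$, determined by the initial samples and of probability at least $1-5Te^{-\iota}$, on which the following hold. Every $k\notin A$ has $Tp_k\le200\iota$. Every $k\in A$ has*

$$
Tp_k\ge12\iota,\qquad \Big|\frac{\hat p_k}{p_k}-1\Big|\le\sqrt{\frac{3\iota}{Tp_k}}\le\frac12,\qquad \|v_k-F_k(\Theta^0)\|\le24\sigma_k\sqrt{\frac{\iota p_k}{T}} .
$$

*Proof.* Call $k$ frequent if $Tp_k\ge12\iota$. There are at most $T$ frequent tokens. By Chernoff's bound, each violates the middle estimate with probability at most $2e^{-\iota}$.

If $k$ is not frequent, then $eTp_k/(100\iota)\le1/e$, and so

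$$
\mathbb P(c_k\ge100\iota)\le\Big(\frac{eTp_k}{100\iota}\Big)^{100\iota}\le Tp_ke^{-\iota}.
$$

These probabilities sum to at most $2Te^{-\iota}$. Outside the events just listed, every token in $A$ is frequent, and a frequent token outside $A$ has $Tp_k\le2c_k\le200\iota$.

Now fix a frequent $k$ and condition on which samples contain it, with $c_k\ge100\iota$. Each group contains at least $c_k/(10\iota)$ independent gradients. By Chebyshev's inequality, its average lies within $r=2\sigma_k\sqrt{10\iota/c_k}$ of $\nabla_kf(\Theta^0)/p_k$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages do so, except with probability $e^{-\iota}$.

In that case the selected ball has radius at most $2r$ and contains one of these accurate averages. Its center therefore has error at most $3r$. Finally, $3r\hat p_k\le24\sigma_k\sqrt{\iota p_k/T}$ when $\hat p_k\le3p_k/2$. A union bound completes the proof. ∎

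The next lemma is an exponential drift argument in the manner of Hajek (1982). We write $\mathbb E_t$ for expectation given the history before step $t$.

**Lemma 2.** *Let $x_{t+1}=x_t+\zeta_t$ be an adapted process in $\mathbb R^d$, run until a stopping time that is at most $T$, with $\|x_0\|\le1/2$. Let $\mu>0$ and $0<\tau\le1/8$. Suppose that whenever the process is running and $\|x_t\|\le1$,*

$$
\|\zeta_t\|\le\tau,\qquad \mathbb E_t\|\zeta_t\|^2\le\mu\tau,\qquad \|\mathbb E_t\zeta_t+\mu x_t\|\le\mu/4 . \tag{6}
$$

*Then the process leaves the unit ball with probability at most $(T+1)e^{-1/(120\tau)}$.*

*Proof.* Freeze the process when it stops or leaves the ball. Put $\gamma=1/(72\tau)$, $\Phi_t=e^{\gamma\|x_t\|^2}$ and $\Gamma_t=\|x_{t+1}\|^2-\|x_t\|^2$. Before freezing, $|\Gamma_t|\le3\|\zeta_t\|$, so $|\gamma\Gamma_t|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$
\mathbb E_te^{\gamma\Gamma_t}\le1+\gamma\mu\Big(-2\|x_t\|^2+\tfrac12\|x_t\|+\tau+\tfrac18\Big).
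$$

The right side is at most $1$ if $\|x_t\|\ge1/2$. If $\|x_t\|<1/2$, then $\|x_{t+1}\|\le5/8$. In all cases, $\mathbb E_t\Phi_{t+1}\le\Phi_t+e^{25\gamma/64}$, and hence $\mathbb E\Phi_T\le(T+1)e^{25\gamma/64}$.

Leaving the ball forces $\Phi_T>e^\gamma$. The claim follows from Markov's inequality and $39\gamma/64\ge1/(120\tau)$. ∎

Both upper bounds follow from the next proposition. Let $\mathcal K_\omega^A$ denote (2) with the maxima restricted to $A$.

**Proposition 1.** *Condition on initial samples for which $E$ holds. Suppose the tolerances, which may depend on these samples, satisfy $T\ge C_0\iota\mathcal K_\omega^A(\varepsilon)$. With conditional probability at least $1-2T^2e^{-\iota}$, we have $f(\hat\Theta)\le f(\Theta^0)$ and $\|\nabla_kf(\hat\Theta)\|\le\varepsilon_k$ for all $k\in A$.*

*Proof.* Constants hidden in this proof do not depend on $C_0$.

*Step 1: the estimates stay accurate.* Fix $k\in A$, and let $v_k^t$ be its estimate at the start of iteration $t$. Set

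$$
r_k=\frac{\varepsilon_k}{8},\qquad x_t=\frac{v_k^t-F_k(\Theta^t)}{r_k},\qquad \mu=p_k\beta_k,\qquad W=\frac1{p_k}+\frac{p_k\sigma_k^2}{\varepsilon_k^2}.
$$

Lemma 1 and the condition on $T$ give

$$
\|x_0\|\le192/\sqrt{C_0}\le1/2,\qquad 1/\mu=O(\iota W),\qquad W\le T/\iota .
$$

We verify (6). Suppose $\|x_t\|\le1$ and token $l$ is moved. The move is chosen before $\xi$ is drawn. Let

$$
u=\frac{L\eta_l}{r_k}=\frac{128L\Delta}{T\varepsilon_k\varepsilon_l}.
$$

Since $p_{kl}W\le1+\nu_{kl}^2$, the condition on $T$ gives

$$
\max\big\{u,\ u\sqrt{p_{kl}W}\big\}\le\frac{128}{C_0\iota},\qquad\text{and, if }\omega=0,\quad u\,p_{kl}W\le\frac{128}{C_0\iota}. \tag{7}
$$

Define

$$
D=\frac{g_k(\Theta^{t+1};\xi)-g_k(\Theta^t;\xi)}{r_k},\qquad Z=\frac{\beta_k\big(\hat p_kg_k(\Theta^t;\xi)-v_k^t\big)}{r_k}.
$$

The increment of $x_t$ is

$$
\zeta_t=\mathbf 1\{k\in\xi\}\,\mathrm{clip}(Z,\tau/2)+\omega D-\frac{\hat p_k}{p_k}\mathbb E_tD .
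$$

By (3), $\|D\|\le u\,\mathbf 1\{k,l\in\xi\}$. By Assumption 1 and the choice of $\beta_k$,

$$
\mathbb E_t[Z\mid k\in\xi]=-\beta_kx_t,\qquad
\mathbb E_t[\|Z\|^2\mid k\in\xi]\le\beta_k^2\Big(1+\frac{\hat p_k^2\sigma_k^2}{r_k^2}\Big)=\frac{\beta_k\tau}{4}.
$$

For the first condition in (6), we have $\|\zeta_t\|\le\tau/2+5u/2$. This is at most $\tau$ by (7).

For the second, $\mathbb E_t\|\zeta_t\|^2\le\mu\tau/2+O(p_{kl}u^2)$. By (7),

$$
\frac{p_{kl}u^2}{\mu\tau}=O(\iota^2p_{kl}Wu^2)=O(C_0^{-2}),
$$

so the condition holds for large $C_0$.

For the third, use $\|Z-\mathrm{clip}(Z,\tau/2)\|=(\|Z\|-\tau/2)_+\le\|Z\|^2/(2\tau)$. This gives

$$
\|\mathbb E_t\zeta_t+\mu x_t\|\le\frac\mu8+\Big|\omega-\frac{\hat p_k}{p_k}\Big|\,p_{kl}u .
$$

If $\omega=0$, the last term divided by $\mu$ is $O(\iota Wp_{kl}u)=O(1/C_0)$. If $\omega=1$, Lemma 1 bounds the same ratio by

$$
O(\iota W)\sqrt{\frac{\iota}{Tp_k}}\;p_{kl}u
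=O(\iota)\sqrt{\frac{\iota W}{T}\cdot\frac{p_{kl}}{p_k}}\;u\sqrt{p_{kl}W}=O(1/C_0).
$$

Thus (6) holds. Since $|A|\le T$, Lemma 2 and a union bound show that, except with probability $2T^2e^{-\iota}$,

$$
\|v_k^t-F_k(\Theta^t)\|\le r_k\qquad\text{for all }k\in A\text{ throughout the run.} \tag{8}
$$

*Step 2: the algorithm stops.* Assume (8). A moved token has $\|v_l\|>3r_l$, so

$$
\Big\langle\nabla_lf(\Theta^t),\frac{v_l}{\|v_l\|}\Big\rangle\ge\frac{p_l}{\hat p_l}\cdot2r_l\ge\frac43r_l .
$$

By (7) with $k=l$, we have $L\eta_l\le2r_l/3$. Then (4) shows that the move lowers $f$ by at least $\eta_lr_l=2\Delta/T$. There can be at most $T/2$ such moves, so the loop ends through its stopping test. At that time every $k\in A$ satisfies

$$
\|\nabla_kf(\hat\Theta)\|\le2\|F_k(\hat\Theta)\|\le2(3r_k+r_k)=\varepsilon_k. \qquad ∎
$$

*Proof of Theorem 2.* Lemma 1 and Proposition 1 fail with total probability at most $7T^2e^{-\iota}\le\delta$. Otherwise, the tokens in $A$ meet their tolerances. For $k\notin A$, (5) gives $\|\nabla_kf(\hat\Theta)\|^2\le400\iota L\Delta/T\le\varepsilon_k^2$. ∎

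*Proof of Theorem 1.* Work on $E$, where $p_k\le2\hat p_k\le3p_k$ for $k\in A$. For $k,l\in A$, let $q=\min\{1,\hat p_l/\hat p_k\}$. The definition of $\hat S$ and the bound $p_{kl}\le\min\{p_k,p_l\}$ give

$$
\hat S_k\ge2\hat p_k\sigma_k,\qquad \hat S_l\ge q\hat S_k,\qquad \sigma_k\sqrt{p_kp_{kl}}\le\sqrt q\,\hat S_k .
$$

First consider the tolerances $\varepsilon_k^2=\hat R_k$. Both $p_k\sigma_k^2/\varepsilon_k^2$ and $L\Delta/(\varepsilon_k\varepsilon_l)$ are at most $n$. If $\hat S_k=0$, then $\nu_{kl}=0$. Otherwise,

$$
\omega=1:\quad\frac{L\Delta\,\nu_{kl}}{\varepsilon_k\varepsilon_l}\le\frac{n\sqrt q\,\hat S_k}{\hat S_k^{2/3}\hat S_l^{1/3}}\le n,
\qquad\quad
\omega=0:\quad\frac{L\Delta\,\nu_{kl}^2}{\varepsilon_k\varepsilon_l}\le\frac{nq\,\hat S_k^2}{\hat S_k^{3/2}\hat S_l^{1/2}}\le n .
$$

Hence $\mathcal K^A_\omega\le5n$. Multiplying every $\varepsilon_k^2$ by $5C_0$ divides $\mathcal K^A_\omega$ by at least $5C_0$. Proposition 1 therefore applies to the tolerances in the theorem.

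It gives $\|\nabla_kf(\hat\Theta)\|^2=O(\hat R_k)=O(R_k)$ for $k\in A$. By (5), the bound $2p_kL\Delta$ holds for all $k$, and it is $O(L\Delta/n)$ for $k\notin A$. The total failure probability is again at most $\delta$.

For the expectation, note that $\varepsilon_l^2\ge L\Delta/T$ on every run. The moves thus have total length at most $16\sqrt{\Delta T/L}$. By (3) and (5), $\|\nabla_kf(\hat\Theta)\|^2=O(p_kL\Delta T)$ always. When $\delta=T^{-2}$, the failure event contributes $O(p_kL\Delta/T)$, which is within the stated bound. ∎

*Proof of Corollaries 1 and 2.* We have $p_k\sigma_k\le S_k\le\sqrt{p_k}\,\bar\sigma$. A minimum is at most a geometric mean, which is at most the corresponding sum. Therefore

$$
\min\Big\{p_kL\Delta,\frac{p_k\sigma_k^2}{n}\Big\}\le S_k\sqrt{\frac{L\Delta}{n}},\qquad
\Big(\frac{S_kL\Delta}{n}\Big)^{2/3}\le S_k\sqrt{\frac{L\Delta}{n}}+\frac{L\Delta}{n}.
$$

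So the bound of Theorem 1 is at most a constant times (1) with $n$ in place of $T$. This proves Corollary 1. Corollary 2 follows by requiring each bound to be at most $p_k^2\epsilon^2$ and solving for $T$. ∎

### A.2 Lower bounds

**The chain.** Fix integers $M,m\ge1$ and a noise level $\nu\ge0$. Let $\rho=(1+\nu^2)^{-1/2}$, and fix a scale $\Lambda\in[1,1/\rho]$.

Let $a_1,b_1,\dots,a_M,b_M\in\{\pm m^{-1/2}\}^m$ be hidden unit vectors. The random label is $Y=(Y_1,\dots,Y_M)$ with $Y_s\in\mathbb R^m$. Its coordinates are independent and lie in $\{\pm1/(\rho\sqrt m)\}$. Each coordinate of $Y_s$ has the sign of the corresponding coordinate of $b_s$ with probability $(1+\rho)/2$. Thus

$$
\mathbb EY_s=b_s,\qquad \operatorname{Cov}(Y_s)=\frac{\nu^2}{m}I,\qquad \|Y_s-b_s\|\le\frac2\rho .
$$

We use two smooth radial maps on $\mathbb R^m$ whose profiles do not depend on $m$.

- Let $\vartheta(x)\in[0,\pi/2]$ be nonincreasing in $\|x\|$, equal to $\pi/2$ for $\|x\|\le1/4$ and to $0$ for $\|x\|\ge1/2$. Put $\psi=\sin^2\vartheta$. The first two derivatives of both functions are $O(1)$.
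- Let $\varphi(x)=\varrho(\|x\|)x/\|x\|$, where $\varrho(r)=r$ on $[0,2]$, $0\le\varrho'\le1$, and $\varrho$ is constant on $[3,\infty)$. Put $\varphi_\Lambda(x)=\Lambda\varphi(x/\Lambda)$. This map is the identity for $\|x\|\le2$ and satisfies $\|\varphi_\Lambda(x)\|\le\min\{\|x\|,3\Lambda\}$. Its Jacobian has norm at most $1$, and its second derivative is $O(1/\Lambda)$.

The variables are $w=(w_1,\dots,w_M)$ and $z=(z_1,\dots,z_M)$, with blocks in $\mathbb R^m$. Define the gates

$$
P_s=\psi(w_s-a_s),\qquad Q_s=\psi(z_s-b_s),\qquad Q_0=1,\qquad \chi_s=P_s\prod_{s'>s}(1-P_{s'}).
$$

Then set

$$
\bar h=-\sum_{s=1}^M\Big[Q_{s-1}\big(2+\langle a_s,\varphi(w_s)\rangle\big)+P_s\big(2+\langle b_s,\varphi_\Lambda(z_s)\rangle\big)\Big],
$$

$$
\mathcal N=\sum_{s=1}^M\chi_s\langle Y_s-b_s,\varphi_\Lambda(z_s)\rangle,\qquad h=\bar h-\mathcal N,\qquad H=\tfrac12\|w\|^2+\tfrac12\|z\|^2+\bar h .
$$

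Note that $\mathbb Eh=\bar h$.

**Lemma 3.** *The chain has the following properties.*

- *(a) $H(0)-\inf H\le5M$.*
- *(b) If $\|\nabla_wH\|\le1/4$ and $\|\nabla_zH\|\le1/4$, then $\|z_M-b_M\|\le1/4$.*
- *(c) For every $Y$, the second derivative of $h$ in a direction $(\dot w,\dot z)$ has absolute value $O\big(\rho^{-1}(\Lambda\|\dot w\|^2+\|\dot z\|^2/\Lambda)\big)$.*
- *(d) At every point,*
$$
\|\nabla_z\bar h\|^2=O(M),\quad \|\nabla_w\bar h\|^2=O(M\Lambda^2),\quad \mathbb E\|\nabla_z\mathcal N\|^2\le\nu^2,\quad \mathbb E\|\nabla_w\mathcal N\|^2=O(\nu^2\Lambda^2/m).
$$

*Proof.* (a) We have $H(0)=-2$. Each of the $2M$ blocks $x$ contributes at least $\frac12\|x\|^2-2-\|x\|\ge-5/2$.

(b) Order the blocks as $w_1,z_1,w_2,z_2,\dots$. If a block $x$ has $\|x\|>2$, its own gate vanishes nearby, and the gradient of $H$ in that block has norm at least $\|x\|-1>1$. So every block has norm at most $2$. The maps $\varphi$ and $\varphi_\Lambda$ then act as the identity, and every factor $2+\langle\cdot,\cdot\rangle$ is nonnegative.

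Suppose some block is at distance more than $1/4$ from its hidden vector. Let $x$ be the first such block and $x^*$ its hidden vector. The preceding gate equals $1$, so the gradient in this block is $(x-x^*)-c\,\nabla\psi(x-x^*)$ for some $c\ge0$. The vector $-\nabla\psi(x-x^*)$ is a nonnegative multiple of $x-x^*$. The gradient therefore has norm greater than $1/4$, a contradiction.

(c) The product rule bounds the second derivative of $\bar h$ by $O(\Lambda\|\dot w\|^2+\|\dot z\|^2)$. This suffices because $\rho\Lambda\le1$.

To treat $\mathcal N$, put $\vartheta_s=\vartheta(w_s-a_s)$. With the standard basis $\mathbf e_0,\dots,\mathbf e_M$ of $\mathbb R^{M+1}$, define unit vectors

$$
e^0=\mathbf e_0,\qquad e^s=\sin\vartheta_s\,\mathbf e_s+\cos\vartheta_s\,e^{s-1},\qquad e=e^M .
$$

The square of the $s$-th coordinate of $e$ is $\chi_s$. In particular, $\sum_s\chi_s\le1$.

Differentiate along a line in the angles with velocity $(t_1,\dots,t_M)$. The vectors $\mathbf e_s$, $e^{s-1}$ and $\dot e^{s-1}$ are mutually orthogonal, and we obtain

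$$
\|\dot e^s\|^2=t_s^2+\cos^2\vartheta_s\|\dot e^{s-1}\|^2,\qquad
\ddot e^s=-t_s^2e^s-2t_s\sin\vartheta_s\,\dot e^{s-1}+\cos\vartheta_s\,\ddot e^{s-1}.
$$

Summing the first identity gives $\|\dot e\|^2+\sum_s\sin^2\vartheta_s\|\dot e^{s-1}\|^2=\|t\|^2$. The second identity and Cauchy–Schwarz then give $\|\ddot e\|\le3\|t\|^2$. By the chain rule, the first two derivatives of $e$ in $w$ are $O(1)$, uniformly in $M$.

Now write $\mathcal N=\langle e,Be\rangle$, where $B$ is diagonal with entries $B_0=0$ and $B_s=\langle Y_s-b_s,\varphi_\Lambda(z_s)\rangle$. Along $\dot z$,

$$
\|B\|\le\frac{6\Lambda}{\rho},\qquad \|\dot B\|\le\frac{2\|\dot z\|}{\rho},\qquad \|\ddot B\|=O\Big(\frac{\|\dot z\|^2}{\rho\Lambda}\Big).
$$

The product rule and $2\|\dot w\|\|\dot z\|\le\Lambda\|\dot w\|^2+\|\dot z\|^2/\Lambda$ prove (c).

(d) Each $z$-block of $\nabla\bar h$ is $O(1)$, and each $w$-block is $O(\Lambda)$. Next, $\mathbb E\|\nabla_z\mathcal N\|^2\le\nu^2\sum_s\chi_s^2\le\nu^2$. Finally,

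$$
\|\nabla_w\mathcal N\|^2=O(\|Be\|^2)=O\Big(\sum_s\chi_sB_s^2\Big),\qquad \mathbb EB_s^2\le\frac{9\nu^2\Lambda^2}{m}. \qquad ∎
$$

**Lemma 4.** *Let $n_0=1+\lfloor1/(16\rho^2)\rfloor$, and draw the hidden vectors independently and uniformly. Consider an algorithm that runs for fewer than $Mn_0$ rounds. In each round it observes $h$ and $\nabla h$ at $K$ points of its choice, with a fresh $Y$. If $m\ge32\log(8KM^2n_0)$, its output satisfies $\|z_M-b_M\|>1/2$ with probability at least $3/4$.*

*Proof.* Treat the output as a query in one additional round. Divide the rounds into at most $M$ consecutive stages of length $n_0$.

Consider a simulated run in which the queries of stage $s$ are answered with the gates $Q_s,P_{s+1},Q_{s+1},\dots$ replaced by zero. In this modified function $\chi_s=P_s$, so the two terms containing $\langle b_s,\varphi_\Lambda(z_s)\rangle$ cancel. The answers depend only on $a_{\le s}$, $b_{<s}$ and $Y_{\le s}$.

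Call a query in stage $s$ *bad* if one of its blocks $z_s,w_{s+1},z_{s+1},\dots$ is within $1/2$ of its hidden vector. Such a block disagrees in sign with the hidden vector in at most $m/4$ coordinates.

For any block after $z_s$, the hidden vector is independent of the simulated query. Hoeffding's inequality bounds the probability of the event by $e^{-m/8}$.

For $z_s$, the simulated query depends on $b_s$ only through at most $n_0-1$ earlier copies of $Y_s$. Consider the reference law in which those copies have uniform signs independent of $b_s$. Under it, the event again has probability at most $e^{-m/8}$. The likelihood ratio of the true law to the reference law is a product of factors $1\pm\rho$. Its second moment is at most

$$
(1+\rho^2)^{m(n_0-1)}\le e^{m/16}.
$$

By Cauchy–Schwarz, the true probability is at most $e^{-m/32}$.

The simulated run thus contains a bad query with probability at most $2M\cdot KMn_0\cdot e^{-m/32}\le1/4$. At a query that is not bad, the removed gates vanish in a neighborhood, so the simulated answer is the true one. By induction, the real and simulated runs coincide when no simulated query is bad. The output is then not bad either, which gives the claim. ∎

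*Proof of Theorem 3.* We first place the chain in the embedding problem, and then treat the two parts.

*The instance.* Fix tokens $k$ and $l$, possibly equal, with $p:=p_{kl}>0$ and $\varepsilon_l\le\varepsilon_k$. For a large absolute constant $C_1$, set

$$
\nu=\frac{\nu_{kl}}8,\qquad \Lambda=\frac{\varepsilon_k}{\varepsilon_l},\qquad \lambda=\frac{4C_1\varepsilon_k}{p\rho L},\qquad \bar M=\frac{\Delta}{20\varepsilon_l\lambda}=\frac{p\rho L\Delta}{80C_1\varepsilon_k\varepsilon_l},\qquad M=\lfloor\bar M\rfloor .
$$

Assume for now that $\rho\Lambda\le1$ and $\bar M\ge1$. If $k\ne l$, write $\theta_l=\lambda w$ and $\theta_k=\lambda z/\Lambda$. If $k=l$, write $\theta_k=\lambda(w,z)$. Use the label $(i,j,Y)$, with $Y$ independent of the pair, and the loss

$$
\ell=\frac{4\varepsilon_l\lambda}{p}\left[\mathbf 1\{k,l\in\xi\}\,h+\frac{p}{2p_l}\mathbf 1\{l\in\xi\}\|w\|^2+\frac{p}{2p_k}\mathbf 1\{k\in\xi\}\|z\|^2\right].
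$$

Then $f=4\varepsilon_l\lambda H$. By Lemma 3(a), the initial gap is at most $\Delta$. By Lemma 3(c), the Hessian of $\ell$ in $\Theta$ has norm

$$
O\Big(\frac{\varepsilon_l\lambda}{p}\cdot\frac{\Lambda}{\rho\lambda^2}\Big)=O(L/C_1),
$$

so Assumption 2 holds. By Lemma 3(b), meeting the tolerances of $k$ and $l$ forces $\|z_M-b_M\|\le1/4$.

Only rounds containing both $k$ and $l$ carry information about the hidden vectors. If $T\le Mn_0/(2p)$, Markov's inequality shows that there are fewer than $Mn_0$ such rounds with probability at least $1/2$. Condition on the sequence of pairs and apply Lemma 4. The algorithm fails with probability at least $3/8$ on average over the hidden vectors, and hence for some fixed choice of them.

Therefore, provided the instance also satisfies Assumption 1, success requires

$$
T>\frac{Mn_0}{2p}\ge\frac{\bar M}{64p\rho^2}=\Omega\Big(\frac{L\Delta}{\varepsilon_k\varepsilon_l}(1+\nu_{kl})\Big). \tag{9}
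$$

*Part 1.* We first obtain the term $p_k\sigma_k^2/\varepsilon_k^2$ by a standard two-point argument. Suppose $\sigma_k>0$ and take $d=1$. On samples containing $k$, use the loss $\frac L2\theta_k^2-y\theta_k$, where $y$ is Gaussian with mean $\pm2\varepsilon_k/p_k$ and variance $\sigma_k^2$. On other samples, use the zero loss.

Both instances are admissible, since their gap is $2\varepsilon_k^2/(p_kL)\le\Delta$. Their sets $\{|\nabla_kf|\le\varepsilon_k\}$ are disjoint. Success on both therefore requires total variation distance at least $1/2$ between the laws of the samples. The Kullback–Leibler divergence between these laws is $8T\varepsilon_k^2/(p_k\sigma_k^2)$. Pinsker's inequality gives

$$
T\ge\frac{p_k\sigma_k^2}{16\varepsilon_k^2}. \tag{10}
$$

Next use the chain with $l=k$, so that $\Lambda=1$. By Lemma 3(d), the conditional variance of token $k$ is at most

$$
(4\varepsilon_k/p_k)^2\nu^2\big(1+O(1/m)\big)=\tfrac14\sigma_k^2\big(1+O(1/m)\big).
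$$

This is at most $\sigma_k^2$ for large $m$. All other tokens have zero gradient. If $\bar M\ge1$, then (9) and (10) prove the claim.

Suppose instead that $\bar M<1$. For $c_0\le1/(160C_1)$ we have $\bar M\ge2\rho$. Hence $\rho<1/2$ and $\rho^{-2}\le2\nu^2$, and so

$$
\frac{L\Delta}{\varepsilon_k^2}(1+\nu_{kk})=O\Big(\frac{\bar M}{p_k\rho^2}\Big)=O\Big(\frac{p_k\sigma_k^2}{\varepsilon_k^2}\Big).
$$

In this case (10) alone proves the claim.

*Part 2.* The hypothesis implies $\max_k\varepsilon_k\le\kappa$. For small $\kappa$, Part 1 covers the first maximum in (2) and all terms with $k=l$. A pair with $\varepsilon_l>\varepsilon_k$ or with $p_{kl}=0$ is dominated by a term with $k=l$. It remains to prove (9) when $k\ne l$, $\varepsilon_l\le\varepsilon_k$ and $p=p_{kl}>0$.

Since $1/(1+\nu)\le\rho\le1/\nu$,

$$
\rho\Lambda\le\frac{8\kappa}{\sigma_k\sqrt{p_kp}},\qquad
\bar M\ge\frac{pL\Delta}{80C_1\kappa(\kappa+\sigma_k\sqrt{p_kp})},\qquad
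\frac{M\varepsilon_k^2}{p}=O(L\Delta\rho\Lambda).
$$

Thus $\rho\Lambda\le1$ and $\bar M\ge1$ for small $\kappa$.

The quadratic term of a token is the same on all samples containing that token, so it adds no conditional variance. Bound the variance of the remaining term by its second moment, and apply Lemma 3(d) with $m\ge\nu^2$. The conditional variance of token $k$ is at most

$$
\frac{16\varepsilon_k^2}{pp_k}\big(\nu^2+O(M)\big)=\frac{\sigma_k^2}{4}+O\Big(\frac{L\Delta\rho\Lambda}{p_k}\Big).
$$

That of token $l$ is at most

$$
\frac{16\varepsilon_l^2}{pp_l}\,O(M\Lambda^2)=O\Big(\frac{L\Delta\rho\Lambda}{p_l}\Big).
$$

For small $\kappa$, these are at most $\sigma_k^2$ and $\sigma_l^2$ respectively. There are finitely many pairs, so one $\kappa$ works for all of them. Hence (9) holds for every remaining pair, and $T=\Omega(\mathcal K_1(\varepsilon))$. ∎

*Proof of Corollary 3.* For the upper bound, apply Theorem 1 in expectation with $\omega=1$ and horizon $\lfloor T/2\rfloor$.

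For the lower bound, let $\varepsilon_k^2$ be a sufficiently small absolute constant times the displayed rate. Then $\varepsilon_k^2\le c_0p_kL\Delta$, and the sample requirement in Theorem 3(1) exceeds $T$. So every algorithm has $\|\nabla_kf\|>\varepsilon_k$ with probability greater than $1/4$ on some instance. On that instance, $\mathbb E\|\nabla_kf\|^2\ge\varepsilon_k^2/4$. ∎
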